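# The Memory Cost of Deterministic Universal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor that counts past symbols does asymptotically as well as the best Markov model on every sequence, but its counters grow without bound. If it is confined to $K$ states, a positive regret per symbol remains. Meron and Feder studied this regret in 2004 for constant and Markov comparison classes. To our knowledge, its order under log loss or square loss is not known for Markov classes or for larger alphabets.

We determine this order for deterministic machines. For every finite alphabet and every Markov class with $d$ free parameters, the optimal regret is $\Theta\big(K^{-(2d+2)/(d(2d+3))}\big)$. This is one case of a more general formula: regret $R$ costs $R^{-d-d(r-d)/(2r)}$ states, where $r$ is the rank of the lattice of counts. We also prove this formula for prediction with side information and, up to logarithms, for almost every strongly convex online problem with $r>d$ possible losses. The lower bounds rest on the fact that every machine with small regret contains an approximate accumulator of gradients.

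## 1 Introduction

In universal prediction, a learner sees an arbitrary sequence one symbol at a time and competes with the best model chosen in hindsight [1, 2]. A learner with bounded memory is a finite automaton. In state $s_t$ it predicts $q(s_t)$, reads the symbol $a_t$, and moves to
$$s_{t+1}=\varphi(s_t,a_t).$$
The basic question is how many states $K(R)$ it needs to keep its long-run regret per symbol below $R$.

For binary sequences and constant comparators, Meron and Feder [3] showed that $K(R)$ lies between the orders $R^{-5/4}$ and $R^{-3/2}$, under both log loss and square loss. They also considered Markov comparators, which condition on the last few symbols. Running one of their machines in each of $d$ binary contexts uses $O(R^{-3d/2})$ states. For real outcomes in $[0,1]$, Dar and Feder [4] showed that the exponent $3/2$ is exact. These results leave open how the exponent grows with the number of parameters, whether contexts can share memory, and what happens between two outcomes and a continuum.

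**Contribution.** We answer all three questions with the exponent
$$\kappa(d,r)=d+\frac{d(r-d)}{2r}.$$
Here $d$ is the number of parameters and $r$ is the number of independent counts.

| Comparison class | $d$ | $r$ | $K(R)$ |
|---|---|---|---|
| Order-$p$ Markov, $m$ symbols (Theorem 1) | $m^p(m-1)$ | $d+1$ | $\Theta(R^{-\kappa})$ |
| $M$ values of side information, $m$ symbols (Corollary 1) | $M(m-1)$ | $Mm$ | $\Theta(R^{-\kappa})$ |
| $\mathbb R^d$, generic strongly convex losses (Theorem 2) | $d$ | number of losses | $\tilde\Theta(R^{-\kappa})$ |

For example, the best regret against first-order binary Markov models is $\Theta(K^{-3/7})$, whereas the per-context construction gives $K^{-1/3}$. For the mean of a sequence taking $r$ generic real values, it is $K^{-2r/(3r-1)}$ up to logarithms. This exponent equals that of the lower bound of [3] at $r=2$, and tends to that of [4] as $r$ grows.

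Our machines accumulate their input exactly and discard information only occasionally. The Markov machine stores counts, and removes a short block of them whenever that block is nearly proportional to the whole. Its size is therefore governed by simultaneous Diophantine approximation.

In the other direction, we extract from the transition graph of any low-regret machine a function of the state that approximately sums the gradients. An adversary can force this function to take many distinct values near each target prediction, which gives the matching lower bounds.

**Related Work.** We discuss the work closest to our problem and to our proofs.

**Finite Memory.** Finite-state testing and estimation from independent samples go back to Hellman and Cover [5] and Leighton and Rivest [6]; see [7] for a survey. For individual binary sequences, Ingber and Feder [8] refined the bounds and constructions of [3]. Steering a machine towards a target prediction, and relating cycle lengths to denominators, are ideas from the binary lower bound of [3]. A single cycle does not suffice when $r>d+1$, so we work with potentials on the whole transition graph.

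**Error Accumulation.** Keeping unapplied updates in a residual is standard in gradient compression [9]. Alistarh et al. [10] and Stich et al. [11] analyze such methods through an auxiliary iterate, which combines the visible iterate with the residual. Our second machine uses this bookkeeping, and releases its residual when a coordinate becomes large.

**Analytic Techniques.** Our regret calculations adapt the be-the-leader argument [12] and the analysis of online gradient descent [13]. Our state counts use the flatness theorem [14]. Averages of smallest denominators have been studied in number theory [15, 16]. We prove the versions that we need, for matrices and for integer points near the boundary of a cone.

## 2 Preliminaries

**Background and Assumptions.** A *problem* has a finite alphabet with at least two letters and a finite set $Z$ of contexts. Reading $a$ in context $z$ leads to context $\tau(z,a)$, and the initial context is $z_0$. We regard the pairs $e=(z,a)$ as the edge set $E$ of a directed multigraph on $Z$, which we assume is strongly connected. An input sequence traces a walk $e_0,e_1,\dots$ in this graph. Each edge has a convex loss $\ell_e:\Theta\to\mathbb R\cup\{\infty\}$, where $\Theta\subseteq\mathbb R^d$ is convex.

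**Definition 1.** A *machine* consists of a finite state set $S$, an initial state, a deterministic time-invariant transition map $\varphi$, and an output map $q:S\to\Theta$. Its *regret* is
$$\limsup_{T\to\infty}\frac1T\max_{a_0,\dots,a_{T-1}}\Big[\sum_{t<T}\ell_{e_t}(q(s_t))-\inf_{\theta\in\Theta}\sum_{t<T}\ell_{e_t}(\theta)\Big].$$
We write $K(R)$ for the least number of states of a machine with regret at most $R$.

We study three families of problems.

- *Markov prediction.* The alphabet is $[m]$. A parameter $\theta$ is a table with one distribution $\theta_z$ per context. Its coordinates are $\theta_{z,a}$ for $a<m$, so $d=|Z|(m-1)$. The loss $\ell_{(z,a)}(\theta)$ is either $-\log\theta_{z,a}$ or $\|\theta_z-\chi_a\|_2^2$, where $\chi_a$ is a standard basis vector. Order-$p$ models correspond to $Z=[m]^p$.
- *Side information.* There is one context, and the letters are pairs $(i,a)\in[M]\times[m]$. A parameter is a table of $M$ distributions. The loss is the log or square loss of row $i$ on symbol $a$.
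- *Strongly convex losses.* There is one context, $\Theta=\mathbb R^d$, and $\ell_a(\theta)=f_a(\theta)-\langle y_a,\theta\rangle$ for $a\in[r]$, with $r>d$. Each $f_a$ is $\mu$-strongly convex with Lipschitz gradient. Taking $f_a=\frac12\|\theta\|_2^2$ gives square-loss prediction of outcomes in $\{y_1,\dots,y_r\}$.

In Markov prediction one may instead require the machine to output a single distribution. Storing the context achieves this at the cost of a factor $|Z|$, so our results hold under either convention.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem, but not on the target regret or the machine.

**Lattices.** Let $\Lambda\subseteq\mathbb Z^E$ be the lattice of integer circulations, that is, vectors with equal inflow and outflow at every context. Its rank is $r=|E|-|Z|+1$, which agrees with the table above. For $v\in\mathbb R^E$, put $v_z=\sum_av_{z,a}$ and $\operatorname{len}(v)=\sum_ev_e$. We use the following published result.

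**Statement 1 (Khinchine's flatness theorem; see [14]).** For each $k$ there is a constant $\omega_k$ with the following property. Let $\Gamma$ be a full-rank lattice in a $k$-dimensional Euclidean space, and let $\mathcal K$ be a convex body containing no point of $\Gamma$. Then some nonzero $h$ in the dual lattice satisfies
$$\max_{x\in\mathcal K}\langle h,x\rangle-\min_{x\in\mathcal K}\langle h,x\rangle\le\omega_k.$$

## 3 The Machines

**The Markov Machine.** For a count vector $n$, let $\theta(n)_{z,a}=n_{z,a}/n_z$. Let $n^0$ be the all-ones vector $\mathbf 1$ plus a large integer multiple of the indicator of a fixed directed cycle, and set $N=\operatorname{len}(n^0)$. Let $B$ be two plus the number of simple directed cycles of the context graph.

**Definition 2.** A vector $v\in\Lambda$ is a *packet* of $n$ if
$$0\le v\le\tfrac34n,\qquad 1\le\operatorname{len}(v)\le\operatorname{len}(n)-N,$$
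and there is $\lambda\in(0,\frac12]$ such that $|v_e-\lambda n_e|\le B\lambda\sqrt{n_e}$ for every $e$.

> **Algorithm 1.** The state is $(z,n)$, initially $(z_0,n^0)$. At each step:
> 1. Predict $\theta(n)$ and read $a$.
> 2. Increase $n_{z,a}$ by one, then set $z\leftarrow\tau(z,a)$.
> 3. While $n$ has a packet, subtract the lexicographically first one.

**The Strongly Convex Machine.** Let $\epsilon=2^{-i}$ be small. Let $\mathcal B$ be a cube with integer vertices that contains the minimizer of every convex combination of the losses. Such a cube exists because these minimizers have norm at most $\max_a\|\nabla\ell_a(0)\|_2/\mu$.

The *anchors* are the points of $\epsilon\mathbb Z^d\cap\mathcal B$. Each anchor $u$ has a lattice $\Gamma_u\subset\mathbb R^d$, chosen in Section 5. Let $\gamma_{u,a}$ be the point of $\Gamma_u$ nearest to $\nabla\ell_a(u)$. Ties are broken by a fixed rule.

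> **Algorithm 2.** The state is an anchor $u$ and a residual $\xi\in\Gamma_u$. Initially $u$ is arbitrary and $\xi=0$. At each step:
> 1. Predict $u+\epsilon^2\xi$ and read $a$.
> 2. Set $\xi\leftarrow\xi-\gamma_{u,a}$.
> 3. If $\|\xi\|_\infty>2/\epsilon$, let $x$ be the projection of $u+\epsilon^2\xi$ onto $\mathcal B$. Replace $u$ by the anchor nearest to $x$. Then replace $\xi$ by the point of $\Gamma_u$ nearest to $(x-u)/\epsilon^2$.

### 3.1 Accumulation Is Necessary

For lower bounds we may assume that every state is reachable and determines the current context. This multiplies the number of states by at most $|Z|$.

Let $U$ be a closed cube in the interior of $\Theta$ such that the losses have Lipschitz gradients on a neighborhood of $U$. Write $g_e(u)=\nabla\ell_e(u)$, and let $G(u)$ be the matrix with these columns. Constants may depend on $U$, but are uniform over $u\in U$.

**Lemma 1.** Let $\epsilon$ be small and consider a machine with regret at most $\epsilon^2$. For each $u\in U$ there are a map $\psi:S\to\mathbb R^d$ and a state $s^*$ such that every run of any length $T$ from $s^*$ satisfies
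$$\frac\epsilon d\sum_{t<T}\|\psi(s_{t+1})-\psi(s_t)-g_{e_t}(u)\|_1+\sum_{t<T}\langle g_{e_t}(u),q(s_t)-u\rangle\le C\epsilon^2T.\tag{1}$$

Thus, if the adversary keeps the second sum nonnegative, $\psi$ sums the gradients with error $O(\epsilon)$ per step. The next definition describes the adversaries that we need.

**Definition 3.** The cube $U$ is *steerable* if there is a constant $C$ such that every machine admits a map $Q:S\to\mathbb R^d$ with the following property. For each $u\in U$, each starting state and each integer $L\ge|Z|$, there is a random run of length $3L$ such that:

- **(S1)** $\mathbf E\sum_{t<2L}\|Q(s_t)-u\|_1\le C\,\mathbf E\sum_{t<3L}\langle g_{e_t}(u),q(s_t)-u\rangle$.
- **(S2)** For $L\le t<2L$, the count vector of the first $t$ edges takes each value with probability at most $CL^{-(r-d-1)}$.

A point $u$ is *$(L,\Delta)$-resonant* if some nonzero $v\in\Lambda$ has $\|v\|_\infty\le2L$ and $\|G(u)v\|_\infty\le\Delta$.

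**Lemma 2.** If $U$ is steerable, there is a constant $A$ such that the following holds for all small $\epsilon$ and all $L\ge|Z|$. If at most half the volume of $U$ is $(L,A\epsilon L)$-resonant, then
$$K(\epsilon^2)\ge c\,\epsilon^{-2d}L^{r-d}.$$

**Lemma 3.** Suppose there is one context, $G(u_0)$ has rank $d$, and $G(u_0)w^0=0$ for a strictly positive probability vector $w^0$. Then every sufficiently small cube centered at $u_0$ is steerable.

All proofs are in the appendices.

## 4 Analysis in the Markov Case

**Technical Preliminaries.** We take $N$ to be large. The first lemma shows that Algorithm 1 has finitely many states and that removing packets costs little.

**Lemma 4.** Every state $(z,n)$ reached by Algorithm 1 satisfies $n\ge\mathbf 1$ and $N\le\operatorname{len}(n)<2N$, and $n$ has no packet. The regret is at most $C/N$.

There are of order $N^{d+1}$ count vectors in this range. Most of them have a packet, and so are never stored.

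**Lemma 5.** Algorithm 1 reaches at most $CN^{d+d/(2d+2)}$ states.

For the lower bound, we verify the hypotheses of Lemma 2.

**Lemma 6.** In Markov prediction, every sufficiently small cube $U$ centered at the uniform table is steerable. For $\Delta$ below a positive constant, the $(L,\Delta)$-resonant points of $U$ have volume at most $CL\Delta^d$.

**The Memory Bound.** These lemmas give our first result.

**Theorem 1.** For Markov prediction with any finite alphabet and any strongly connected context graph, under log loss or square loss,
$$K(R)=\Theta\big(R^{-d-\frac d{2d+2}}\big)\qquad\text{as }R\to0.$$
Equivalently, the optimal regret with $K$ states is $\Theta\big(K^{-\frac{2d+2}{d(2d+3)}}\big)$.

The answer changes when the adversary is free to choose which row of the table is used.

**Corollary 1.** With $M$ values of side information and $m$ symbols, under either loss,
$$K(R)=\Theta\big(R^{-\kappa(M(m-1),\,Mm)}\big)=\Theta\big(R^{-M\kappa(m-1,\,m)}\big).$$

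## 5 Analysis for Strongly Convex Losses

Algorithm 2 needs lattices that approximate the gradients well and have few points. The next lemma provides them on average.

**Lemma 7.** Fix $b\ge1$ and $r>d$, and let $0<\epsilon\le1$. To every rank-$d$ matrix $G\in[-b,b]^{d\times r}$ one can assign a lattice $\Gamma\subset\mathbb R^d$ and a number $D_\epsilon(G)$, measurable in $G$, such that:

1. Each column of $G$ is within $C\epsilon$ of $\Gamma$, and each point of $\mathbb R^d$ is within $C$ of $\Gamma$.
2. For $\rho\ge1$, the cube $[-\rho,\rho]^d$ contains at most $C\rho^dD_\epsilon(G)$ points of $\Gamma$.
3. $\int_{[-b,b]^{d\times r}}D_\epsilon(G)\,dG\le C\epsilon^{-d(r-d)/r}$.

Here $C$ depends only on $b$, $d$ and $r$.

We let $\Gamma_u$ be the lattice assigned to $G(u)$, with $b$ a bound on the gradients over $\mathcal B$.

**Lemma 8.** If $G(u)$ has rank $d$ at every anchor, Algorithm 2 has regret at most $C\epsilon^2$.

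**Theorem 2.** Fix $r>d$ and strongly convex functions $f_1,\dots,f_r$ with Lipschitz gradients. For Lebesgue-almost every $(y_1,\dots,y_r)$, there are $c,C>0$ such that, for all small $R$,
$$\frac{c\,R^{-\kappa(d,r)}}{\log^2(1/R)}\le K(R)\le C\,R^{-\kappa(d,r)}\log^2(1/R).$$

## 6 Discussion

**The Two Terms of the Exponent.** An adversary can hold the machine within $O(R)$ of any target in $U$, which accounts for a factor $R^{-d}$. Near a typical target, no integer combination of the gradients cancels to relative accuracy $\sqrt R$ until its length reaches about $L=R^{-d/(2r)}$. Up to that length, the machine has to remember $r-d$ counts exactly. This accounts for the remaining factor $L^{r-d}$.

**Markov Contexts and Side Information.** A table of $d$ binary predictions costs $R^{-5d/4}$ states when its rows are selected by side information. Separate machines for the rows are then optimal. When the rows are Markov contexts, the same table costs fewer than $R^{-d-1/2}$ states. Flow conservation ties the visit counts of the contexts together, so one common denominator serves them all.

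**Scope.** Our constants depend on the dimension, and we count states rather than computation. The results concern deterministic machines and long-run regret. Theorem 2 does need an exceptional set: if $r\ge d+2$ and two losses coincide in an otherwise generic instance, the exponent drops to $\kappa(d,r-1)$.

## 7 Conclusions

We have determined, up to constant factors, the number of states that deterministic universal prediction needs against every Markov class, under log loss and square loss. The same formula covers side information and generic strongly convex losses. It remains open to find the leading constants in Theorem 1, to remove the logarithms from Theorem 2, and to classify its exceptional instances.

## Appendix A. The General Lower Bound

**Proof of Lemma 1.** Fix $u$ and write $g_e=g_e(u)$. For a transition $s\to s'$ along edge $e$, put $\rho=\langle g_e,q(s)-u\rangle$. Convexity and smoothness give
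$$\ell_e(q(s))-\ell_e(u\pm\epsilon\chi_i)\ge\rho\mp\epsilon g_{e,i}-C\epsilon^2.$$
The left side averages to at most $\epsilon^2$ around every cycle of the machine, because the input can reach that cycle and repeat it forever. Hence, for a constant $C_1$, the transition weights $C_1\epsilon^2-\rho\pm\epsilon g_{e,i}$ have no negative cycle.

Let $\Phi_{\pm i}(s)$ be the shortest-path distance from the initial state to $s$ under these weights. On every transition,
$$\sigma_{\pm i}:=C_1\epsilon^2-\rho\pm\epsilon g_{e,i}+\Phi_{\pm i}(s)-\Phi_{\pm i}(s')\ge0.$$
Define $\psi_i=(\Phi_{+i}-\Phi_{-i})/(2\epsilon)$ and $\Phi=\sum_i(\Phi_{+i}+\Phi_{-i})$. Then
$$2\epsilon\,|\psi_i(s')-\psi_i(s)-g_{e,i}|=|\sigma_{+i}-\sigma_{-i}|\le\sigma_{+i}+\sigma_{-i}.$$
Summing over $i$ yields
$$2\epsilon\|\psi(s')-\psi(s)-g_e\|_1+2d\rho\le2dC_1\epsilon^2+\Phi(s)-\Phi(s').$$
Let $s^*$ minimize $\Phi$. Along a run from $s^*$, the potential terms telescope to a nonpositive number. Dividing by $2d$ gives (1). ∎

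**Proof of Lemma 2.** Consider a machine with regret at most $\epsilon^2$, and fix $u\in U$. Start the random run of Definition 3 at $s^*$, and take expectations in (1) with $T=3L$. The first sum is nonnegative, and the second has nonnegative expectation by (S1). Each is therefore bounded separately, and another use of (S1) gives
$$\mathbf E\sum_{t<3L}\|\psi(s_{t+1})-\psi(s_t)-g_{e_t}\|_1\le C\epsilon L,\qquad\mathbf E\sum_{t<2L}\|Q(s_t)-u\|_1\le C\epsilon^2L.$$

Choose $t$ independently and uniformly in $\{L,\dots,2L-1\}$, and let $n$ count the first $t$ edges. By Markov's inequality, there is a constant $A$ such that, with probability at least $1/2$,
$$\|Q(s_t)-u\|_1\le A\epsilon^2,\qquad\|\psi(s_t)-\psi(s^*)-G(u)n\|_1\le A\epsilon L/2.\tag{2}$$

Suppose that $u$ is not $(L,A\epsilon L)$-resonant. Take two outcomes that satisfy (2) and end in the same state, with count vectors $n$ and $n'$. The two walks have the same initial and final contexts, so $n-n'\in\Lambda$. Also $\|n-n'\|_\infty\le2L$ and $\|G(u)(n-n')\|_\infty\le A\epsilon L$. Hence $n=n'$.

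On the event (2), the state thus determines $n$. Since $n$ determines $t$, (S2) shows that each value of $n$ has probability at most $CL^{-(r-d)}$. So at least $cL^{r-d}$ states satisfy $\|Q(s)-u\|_1\le A\epsilon^2$.

The map $Q$ does not depend on $u$. Integrating over the nonresonant points gives
$$|S|\,(2A\epsilon^2)^d\ge\tfrac12\operatorname{vol}(U)\,cL^{r-d}.\qquad∎$$

**Proof of Lemma 3.** The all-ones row is not in the row space of $G(u_0)$, since it does not annihilate $w^0$. Appending it gives a matrix of rank $d+1$. Let $I$ index $d+1$ independent columns of that matrix, and let $j=r-d-1$.

For $u$ near $u_0$, the equations
$$w_{I^c}=\omega,\qquad\textstyle\sum_aw_a=1,\qquad G(u)w=\zeta$$
have a unique solution $w(u,\omega,\zeta)$, which is continuous in its arguments. For a small constant $\beta>0$, this solution is strictly positive whenever $u$, $\omega$ and $\zeta$ are within $\beta$ of $u_0$, $w^0_{I^c}$ and $0$ in the maximum norm.

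Take $Q=q$. Draw $\omega$ once, uniformly from this range. At time $t$, draw the letter from $w\big(u,\omega,\beta\operatorname{sign}(q(s_t)-u)\big)$. The conditional expectation of $\langle g_{e_t},q(s_t)-u\rangle$ is then $\beta\|q(s_t)-u\|_1$, which proves (S1).

Property (S2) is trivial if $j=0$. Otherwise, merge the letters of $I$ into one symbol. Given $\omega$, the merged sequence is i.i.d., whatever the machine does. A multinomial probability with $t$ trials and $j+1$ categories integrates over the parameter simplex to $t!/(t+j)!\le t^{-j}$. The density of $\omega$ is $(2\beta)^{-j}$, so (S2) follows. ∎

## Appendix B. Proofs for the Markov Case

For each context $z$, let $\pi_z$ be the count vector of a fixed simple path from $z_0$ to $z$. Algorithm 1 preserves the relation
$$n-\mathbf 1-\pi_z\in\Lambda.\tag{3}$$

**Proof of Lemma 4.** *The invariants.* Removing a packet preserves $\operatorname{len}(n)\ge N$ and leaves every entry a positive integer. The initial vector has no packet, and neither does the vector at the end of a step. It remains to show that $n$ has a packet whenever $\operatorname{len}(n)=2N$.

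By (3) and flow decomposition, $n-\mathbf 1$ is the count vector of a simple path plus $\sum_{\mathcal C}k_{\mathcal C}\chi_{\mathcal C}$. Here $\mathcal C$ ranges over the simple cycles, $\chi_{\mathcal C}$ is the indicator of $\mathcal C$, and the $k_{\mathcal C}$ are nonnegative integers. The circulation $v=\sum_{\mathcal C}\lfloor k_{\mathcal C}/2\rfloor\chi_{\mathcal C}$ satisfies $0\le n_e/2-v_e\le B/2$. For large $N$ it is therefore a packet, with $\lambda=1/2$.

*A potential.* For $v\ge0$, let $H(v)=\inf_\theta\sum_ev_e\ell_e(\theta)$. For the two losses, respectively,
$$H(v)=\sum_{z,a}v_{z,a}\log\frac{v_z}{v_{z,a}},\qquad H(v)=\sum_z\Big(v_z-\sum_a\frac{v_{z,a}^2}{v_z}\Big),$$
where empty terms are zero. The infimum is attained at $\theta(v)$. The function $H$ is continuous, homogeneous of degree one, nondecreasing and superadditive. Define
$$F(n)=H(n)+4\sum_e\log n_e.$$

*Reading a symbol.* Let $n'=n+\chi_e$, where $e=(z,a)$. Evaluating the losses at $\theta(n')$ gives $H(n')\ge H(n)+\ell_e(\theta(n'))$.

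Under log loss, $\ell_e(\theta(n))-\ell_e(\theta(n'))\le\log\frac{n_e+1}{n_e}$. Under square loss, we have $\theta(n')_z-\chi_a=\frac{n_z}{n_z+1}(\theta(n)_z-\chi_a)$. The same difference is then at most $\frac4{n_z+1}\le4\log\frac{n_e+1}{n_e}$. In both cases,
$$\ell_e(\theta(n))\le F(n')-F(n).\tag{4}$$

*Removing a packet.* Now let $n'=n-v$, so that $n'\ge n/4$. Evaluating at $\theta(n')$ gives
$$H(n)-H(n')\le\sum_ev_e\ell_e(\theta(n'))\le H(v)+\sum_zv_z\,\mathrm{KL}\big(\theta(v)_z\,\|\,\theta(n')_z\big).$$
The last step is an equality for log loss. For square loss it follows from $\|P-P'\|_2^2\le\frac12\|P-P'\|_1^2\le\mathrm{KL}(P\|P')$, valid for all distributions $P,P'$.

Put $\phi(x,y)=x\log(x/y)-x+y$, so that $0\le\phi(x,y)\le(x-y)^2/y$. Let $\lambda'=\lambda/(1-\lambda)$, and note that $v-\lambda'n'=(v-\lambda n)/(1-\lambda)$. The sum of divergences above equals
$$\sum_e\phi(v_e,\lambda'n'_e)-\sum_z\phi(v_z,\lambda'n'_z)\le\sum_e\frac{(v_e-\lambda n_e)^2}{\lambda(1-\lambda)n'_e}\le8B^2|E|\lambda.$$
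Moreover, $\log(n_e/n'_e)\le4v_e/n_e\le4(1+B)\lambda$. For large $N$ we also have $\operatorname{len}(v)\ge\lambda(N-B|E|\sqrt{2N})\ge\lambda N/2$. Hence
$$F(n)-F(n-v)\le H(v)+C\operatorname{len}(v)/N.\tag{5}$$

*Summation.* Let $x$ count the first $T$ edges, and let $n^T$ be the final stored vector. The removed packets sum to $x+n^0-n^T$, and their total length is at most $T$. By (4), (5), superadditivity and monotonicity, the total loss is at most
$$F(n^T)-F(n^0)+H(x+n^0)+CT/N.$$
The first difference is bounded independently of $T$. By homogeneity and uniform continuity on compact sets, $H(x+n^0)=H(x)+o(T)$ uniformly over inputs. Since $H(x)$ is the loss of the best comparator, the regret is at most $C/N$. ∎

**Proof of Lemma 5.** Fix $z$ and write $w=n-\mathbf 1-\pi_z\in\Lambda$. Then $|w_e-n_e|\le2$ for all $e$. The real span $V$ of $\Lambda$ has dimension $d+1$.

For powers of two $J\le N$ and $b\le2N$, let $\mathcal N(J,b)$ count the packet-free vectors $n$ that satisfy (3), have $\operatorname{len}(n)<2N$, and obey
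$$J\le\operatorname{len}(n)-N<2J,\qquad b\le\min_en_e<2b.$$

*A first bound.* Each edge $e$ lies on some cycle. It is also avoided by some cycle, because every context has at least two outgoing edges. So the linear forms $\operatorname{len}(w)$ and $w_e$ are independent on $V$. Together with $d-1$ further coordinates, they determine $w$. Hence
$$\mathcal N(J,b)\le CJbN^{d-1}.\tag{6}$$
The same count shows that only $O(N^d)$ states have $\min_en_e<16$ or $\operatorname{len}(n)-N<J_0$, for any constant $J_0$. We may therefore assume that $b\ge16$ and that $J$ exceeds a large constant.

*A body without lattice points.* Set $\lambda_0=J/(8N)$ and
$$\mathcal K=\{\lambda w+y:\ \lambda_0\le\lambda\le2\lambda_0,\ y\in V,\ \|y\|_2\le\lambda_0\sqrt b\}.$$
Any $v=\lambda w+y$ in $\mathcal K\cap\Lambda$ satisfies
$$|v_e-\lambda n_e|\le3\lambda\sqrt{n_e}\le\tfrac34\lambda n_e.$$
Thus $0<v\le2\lambda n\le n/2$ and $\operatorname{len}(v)\le4\lambda N\le J$. As $B\ge3$, such a $v$ would be a packet.

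For packet-free $n$, Statement 1 therefore gives a nonzero dual vector $h\in V$ with $\lambda_0|\langle h,w\rangle|+2\lambda_0\sqrt b\,\|h\|_2\le C$. In particular,
$$|\langle h,w\rangle|\le\frac{CN}J,\qquad\|h\|_2\le\frac{CN}{J\sqrt b}.\tag{7}$$

*A second bound.* Fix a basis of $\Lambda$ whose first vector has positive $\operatorname{len}$ and whose other $d$ vectors have $\operatorname{len}$ zero. Write $w=(w_0,w')$ in this basis, and $h=(h_0,h')$ in the dual basis. All these coordinates are integers. We have $cN\le w_0\le CN$ and $\|w'\|_\infty\le CN$, and $w_0$ takes at most $J$ values.

If $h'=0$, then $|\langle h,w\rangle|\ge w_0$, which contradicts (7) for large $J$. So $h'\ne0$, and by (7) there are at most $C(N/(J\sqrt b))^d$ choices for $h'$.

Fix $h'$ and $w_0$. By (7), $\langle h',w'\rangle$ is within $CN/J$ of a multiple of $w_0$. Let $g$ be the greatest common divisor of $w_0$ and the entries of $h'$, so that $g\le\|h'\|_\infty\le CN/J$. As $w'$ ranges over $(\mathbb Z/w_0\mathbb Z)^d$, the residue of $\langle h',w'\rangle$ is uniform on the multiples of $g$. The admissible fraction is thus at most $(2CN/J+g)/w_0=O(1/J)$.

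The range of $w'$ is covered by a bounded number of periods, so at most $CN^d/J$ vectors $w'$ are admissible. Summing over $h'$ and $w_0$, and combining with (6),
$$\mathcal N(J,b)\le CN^d\min\Big\{\frac{Jb}N,\ \Big(\frac N{J\sqrt b}\Big)^d\Big\}.$$
As $J$ doubles, the first term grows geometrically and the second decays geometrically. Their common value at the crossing point is $b^{d/(2d+2)}$. The sum over $J$ is therefore at most $CN^db^{d/(2d+2)}$. Summing over the powers of two $b\le2N$ and over $z$ completes the proof. ∎

**Proof of Lemma 6.** Given $v\in\mathbb R^E$, put $x_{z,a}=v_{z,a}-v_zu_{z,a}$, so that $\sum_ax_{z,a}=0$. For $a<m$, coordinate $(z,a)$ of $G(u)v$ equals
$$\frac{x_{z,m}}{u_{z,m}}-\frac{x_{z,a}}{u_{z,a}}\quad\text{(log loss)},\qquad2(x_{z,m}-x_{z,a})\quad\text{(square loss)}.$$
For each $z$, either expression is an isomorphism from the sum-zero vectors onto $\mathbb R^{m-1}$. Its inverse is bounded uniformly over $U$. In particular,
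$$|v_{z,a}-v_zu_{z,a}|\le C\|G(u)v\|_\infty.\tag{8}$$

*Steering.* Let $G_z(u)$ be the block of $G(u)$ for context $z$. In a state $s$ with context $z$, draw the next letter from the distribution $w$ determined by
$$G_z(u)w=\beta\operatorname{sign}(q(s)_z-u_z).$$
Rows of tables are written here in their $m-1$ free coordinates. By the isomorphism above, $w$ exists and has all entries at least $1/(2m)$, provided $U$ and $\beta$ are small. The conditional expectation of $\langle g_{e_t},q(s_t)-u\rangle$ is $\beta\delta_t$, where $\delta_t=\|q(s_t)_{z_t}-u_{z_t}\|_1$.

For each pair $z,z'$, fix a word of length less than $|Z|$ that leads from $z$ to $z'$. If $s$ has context $z$, define $Q(s)_{z'}$ to be row $z'$ of the output after this word is read from $s$. The adversary plays the word next with conditional probability at least $(2m)^{-|Z|}$. Hence
$$\mathbf E\|Q(s_t)_{z'}-u_{z'}\|_1\le(2m)^{|Z|}\sum_{i<|Z|}\mathbf E\,\delta_{t+i}.$$
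Summing over $z'$ and $t<2L$ gives (S1). Property (S2) is trivial because $r=d+1$.

*Resonance.* Suppose $v\in\Lambda$ is nonzero and $\|G(u)v\|_\infty\le\Delta$. Let $P_u$ be the transition matrix on contexts induced by $u$, and let $\nu_u$ be its stationary distribution. Put $\bar v=(v_z)_z$. Flow conservation and (8) give $\|\bar v-\bar vP_u\|_\infty\le C\Delta$.

Since $P_u$ is irreducible, the map $y\mapsto(y-yP_u,\sum_zy_z)$ is injective. By compactness it is bounded below uniformly over $U$, and $\nu_u(z)\ge c$ for all $z$. Applying this to $y=\bar v-\operatorname{len}(v)\nu_u$ gives
$$v_z=\operatorname{len}(v)\nu_u(z)+O(\Delta),\qquad v_{z,a}=\operatorname{len}(v)\nu_u(z)u_{z,a}+O(\Delta).$$
For small $\Delta$, this forces $\operatorname{len}(v)\ne0$, as $v$ is a nonzero integer vector. It follows that $|v_z|\ge c\|v\|_\infty$ for every $z$.

By (8), the points of $U$ that satisfy $\|G(u)v\|_\infty\le\Delta$ therefore have volume at most $C(\Delta/\|v\|_\infty)^d$. The lattice $\Lambda$ has $O(2^{i(d+1)})$ points with $2^i\le\|v\|_\infty<2^{i+1}$. Summing over $2^i\le2L$ gives the bound $CL\Delta^d$. ∎

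**Proof of Theorem 1.** The admissible values of $N$ form an arithmetic progression. Choosing $N$ of order $1/R$ in Lemmas 4 and 5 gives the upper bound.

For the lower bound, let $\epsilon=\sqrt R$ and $L=\lfloor c_0\epsilon^{-d/(d+1)}\rfloor$. Then $\Delta=A\epsilon L$ tends to zero with $R$. By Lemma 6, the resonant volume is at most $C\epsilon^dL^{d+1}\le Cc_0^{d+1}$. This is less than half the volume of $U$ for a small constant $c_0$. Lemma 2 gives $K(R)\ge c\epsilon^{-2d}L$, as required. ∎

**Proof of Corollary 1.** For the upper bound, run one copy of Algorithm 1, with $|Z|=1$, for each value of the side information. The state counts multiply. A copy that is used for $T_i$ steps contributes at most $CT_i/N+o(T)$ to the total regret.

For the lower bound, let $u_0$ be the uniform table. The matrix $G(u_0)$ is block diagonal, has rank $d$, and annihilates the uniform distribution on letters. By Lemma 3, a small cube around $u_0$ is steerable.

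If $u$ is resonant, some block of the witnessing vector is nonzero. The corresponding row of $u$ is then resonant for the Markov problem with one context. By Lemma 6 and a union bound, the $(L,A\epsilon L)$-resonant volume is at most $C\epsilon^{m-1}L^m$ when $\epsilon L$ is small. Take $L=\lfloor c_0\epsilon^{-(m-1)/m}\rfloor$ and apply Lemma 2 with $r-d=M$. ∎

## Appendix C. Proofs for Strongly Convex Losses

Throughout this appendix, $k=r-d\ge1$.

**Proof of Lemma 7.** Let $G_0$ be a $d\times d$ submatrix of $G$ with largest absolute determinant. After permuting columns, $G=G_0[\,I\mid X\,]$. By Cramer's rule, $X\in[-1,1]^{d\times k}$.

*Choosing a scale.* Call $X$ *$L$-good* if, for every $i\le k$, there is an integer point in
$$\mathcal K_i=\Big\{(x,y)\in\mathbb R^k\times\mathbb R^d:\ \|x-L\chi_i\|_\infty\le\frac L{2k},\ \|Xx-y\|_\infty\le\epsilon L\Big\}.$$
The width of $\mathcal K_i$ in the integer direction $(\alpha,\beta)$ is
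$$\frac Lk\|\alpha+X^\top\beta\|_1+2\epsilon L\|\beta\|_1.$$
If $X$ is not $L$-good, Statement 1 gives a nonzero direction of width at most $C$. Once $L$ exceeds a constant, this forces $\beta\ne0$. Then $0<\|\beta\|_1\le C/(\epsilon L)$, and every entry of $X^\top\beta$ is within $C/L$ of an integer. In particular, every $X$ is $L$-good for $L>C/\epsilon$.

For uniform $X$ and a fixed integer vector $\beta\ne0$, the entries of $X^\top\beta$ are independent and uniform modulo one. A union bound over $\beta$ gives
$$\Pr(X\text{ is not }L\text{-good})\le C(\epsilon L)^{-d}L^{-k}=C\epsilon^{-d}L^{-r}.$$
Let $L(X)\ge1$ be the least power of two at which $X$ is good. Since $k<r$, summing this tail over powers of two gives
$$\mathbf E\,L(X)^k\le C\epsilon^{-dk/r}.\tag{9}$$

*The lattice.* Put $L=L(X)$ and choose integer points $(x_i,y_i)\in\mathcal K_i$. Let $W$ and $P$ be the matrices with columns $x_i$ and $y_i$. Then $\|W-LI\|_{\rm op}\le L/2$, so $\|W^{-1}\|_{\rm op}\le2/L$ and $|\det W|\le(2L)^k$. The matrix $X'=PW^{-1}$ satisfies
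$$X-X'=(XW-P)W^{-1}=O(\epsilon).$$
Define
$$\Gamma=G_0(\mathbb Z^d+X'\mathbb Z^k),\qquad D_\epsilon(G)=\frac{L(X)^k}{|\det G_0|}.$$

Since $X'W$ is integral, $G_0\mathbb Z^d$ has index at most $|\det W|$ in $\Gamma$. The fundamental parallelepiped of $G_0\mathbb Z^d$ has bounded diameter and volume $|\det G_0|$. Also, $\Gamma$ contains the columns of $G_0[\,I\mid X'\,]$. These facts give properties 1 and 2.

For property 3, split the integral according to which columns form $G_0$. Substitute $G_0X$ for the remaining columns. The Jacobian is $|\det G_0|^k$, so each part is at most
$$\int_{[-b,b]^{d\times d}}|\det G_0|^{k-1}dG_0\int_{[-1,1]^{d\times k}}L(X)^k\,dX.$$
The first factor is bounded because $k\ge1$, and (9) bounds the second. ∎

**Proof of Lemma 8.** The best comparator $\theta$ lies in $\mathcal B$. Let $x_t$ be the prediction at time $t$, let $\gamma_t$ be the lattice vector that is subtracted, and put $\delta_t=\|x_t-\theta\|_2$.

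A change of anchor, meaning an execution of step 3, leaves $\|\xi\|_\infty\le1/(2\epsilon)+C\le1/\epsilon$. So every stored residual has $\|\xi\|_\infty\le2/\epsilon$, and $x_t$ is within $C\epsilon$ of its anchor. Consequently,
$$\|\gamma_t\|_2\le C,\qquad\|\gamma_t-\nabla\ell_{a_t}(x_t)\|_2\le C\epsilon.$$

Without a change of anchor, $x_{t+1}=x_t-\epsilon^2\gamma_t$. With one, this point is projected onto $\mathcal B$, which does not increase its distance to $\theta$, and is then moved by at most $C\epsilon^2$. Therefore
$$\delta_{t+1}^2\le\delta_t^2-2\epsilon^2\langle\gamma_t,x_t-\theta\rangle+C\epsilon^4+C\epsilon^2\delta_t\,\mathbb I[\text{the anchor changes at }t].\tag{10}$$

Divide time into epochs, each ending with a change of anchor. A completed epoch has at least $c/\epsilon$ steps, and its predictions are within $C\epsilon$ of each other. Its last step $t$ thus satisfies
$$\delta_t\le C\epsilon\sum_{j\in\text{epoch}}(\delta_j+\epsilon).$$
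Summing (10) and dividing by $2\epsilon^2$ now gives
$$\sum_{t<T}\langle\nabla\ell_{a_t}(x_t),x_t-\theta\rangle\le C\epsilon^{-2}+\sum_{t<T}(C\epsilon\delta_t+C\epsilon^2).$$
By strong convexity, the total regret is at most the left side minus $\frac\mu2\sum_t\delta_t^2$. Since $C\epsilon\delta_t-\frac\mu2\delta_t^2=O(\epsilon^2)$, the total regret is $O(\epsilon^{-2}+\epsilon^2T)$. ∎

**Proof of Theorem 2.** It suffices to prove the result almost surely for $Y=(y_1,\dots,y_r)$ uniform in an arbitrary fixed cube. Since $K$ is monotone, it also suffices to consider the scales $\epsilon_i=2^{-i}$. For fixed $u$, the matrix $G(u)$ is a fixed matrix minus $Y$, so it has bounded density.

*Upper bound.* Choose $\mathcal B$ and $b$ to work for all $Y$ in the cube. Almost surely, $G(u)$ has rank $d$ at all of the countably many anchors. Let $S_i$ be the state set of Algorithm 2 at scale $\epsilon_i$. There are $O(\epsilon_i^{-d})$ anchors, and anchor $u$ has at most $C\epsilon_i^{-d}D_{\epsilon_i}(G(u))$ residuals. By Lemma 7,
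$$\mathbf E|S_i|\le C\epsilon_i^{-2d-dk/r}=C\epsilon_i^{-2\kappa}.$$
Hence $\sum_ii^{-2}\epsilon_i^{2\kappa}|S_i|$ is almost surely finite, and so $|S_i|=O(i^2\epsilon_i^{-2\kappa})$. Together with Lemma 8, this proves the upper bound.

*Lower bound.* Let $u_0$ minimize $\sum_a\ell_a$. Then $G(u_0)$ annihilates the uniform distribution. The point $u_0$ depends on $Y$ only through $\sum_ay_a$. Given this sum, the differences $y_a-y_r$ for $a<r$ have a joint density. As $r-1\ge d$, the matrix $G(u_0)$ almost surely has rank $d$. Lemma 3 then supplies a steerable cube $U$.

Fix $u$ and a nonzero $v\in\mathbb Z^r$. Condition on all columns of $Y$ except one at which $|v_a|$ is largest. This gives
$$\Pr\big(\|G(u)v\|_\infty\le\Delta\big)\le C(\Delta/\|v\|_\infty)^d.$$
Summing over $v$ shows that $u$ is $(L,\Delta)$-resonant with probability at most $C\Delta^dL^k$.

Set $L_i=\lfloor(\epsilon_i^{-d}i^{-2})^{1/r}\rfloor$. For a positive integer $A'$, the expected volume of the $(L_i,A'\epsilon_iL_i)$-resonant points in $[-A',A']^d$ is at most $C_{A'}\epsilon_i^dL_i^r\le C_{A'}i^{-2}$. This is summable in $i$. So, almost surely, these volumes tend to zero for every $A'$.

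Choose $A'$ larger than the constant $A$ of Lemma 2, and large enough that $U\subseteq[-A',A']^d$. For all large $i$, that lemma gives
$$K(\epsilon_i^2)\ge c\,\epsilon_i^{-2d}L_i^k\ge c\,i^{-2}\epsilon_i^{-2\kappa}.\qquad∎$$
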